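# The Smallest Usable Bandwidth in Linear Instrumental Variable Models with a Machine Learning Generated Conditioning Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Kimoto (2026) estimate conditional moment restrictions with generated conditioning variables by a debiased kernel method. They choose the bandwidth by minimizing the estimated variance over a fixed finite grid. We determine how far toward zero the grid can extend.

We study a scalar linear instrumental variable model with one generated conditioning variable, under density, moment, and regularity conditions. The first stage is a black box with uniform error $\epsilon_N\gg N^{-1/2}$ and residual standard deviation of order $s_N$. The smallest bandwidth $b_N\to0$ satisfies $\epsilon_N\ll b_N\le s_N\le1$. Some estimator is uniformly asymptotically normal, with variance no larger than that of the best bandwidth having a nondegenerate Jacobian, if and only if $b_N\gg\sqrt N\epsilon_N^2/s_N$. Relative to this benchmark, the minimax rate is $N^{-1/2}+\epsilon_N^2/(s_Nb_N)$. The lower bound applies to every estimator. A spline estimator attains it when three regression functions are learned to accuracy $\epsilon_N$ from an independent sample.

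The debiased kernel estimator instead requires $b_N\gg N^{1/4}\epsilon_N$, which is the square root of the optimal threshold when $s_N=1$. In a fixed smooth design with a cross-fitted least squares first stage and the exact correction term, adding one bandwidth of order $N^{-1/5}$ to the grid drives its coverage to zero.

**Keywords:** Conditional Moment Restrictions, Generated Regressor, Bandwidth Selection, Double/Debiased Machine Learning, Minimax Lower Bound

**JEL classification:** C13, C14, C26

## 1 Introduction

An instrument is often a prediction, such as a plant's lagged expected output or a product's predicted price. The simplest conditional moment restriction (CMR) of this kind is

$$
\mathbb E[Y-\theta D\mid V]=0,\qquad V=\eta(S)=\mathbb E[T\mid S], \tag{1.1}
$$

where $(Y,D,T,S)$ is observed and $\eta$ must be learned. The restriction does not say that $\mathbb E[Y-\theta D\mid S]=0$. An error in $\widehat\eta$ can therefore bring in variation in $S$ that is not a valid instrument.

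Yang and Kimoto (2026), hereafter YK, treat a general class of such models. They combine a kernel criterion in the tradition of Domínguez and Lobato (2004) with double/debiased machine learning (DDML; Chernozhukov et al., 2018). Their Theorem 1 gives root-$N$ normality at a fixed bandwidth when the first-stage error is $o(N^{-1/4})$. Their Proposition 4 shows that minimizing the estimated variance over a fixed finite grid performs as well as the best grid point, provided that point is unique.

A fixed grid limits how much detail in $\mathbb E[D\mid V]$ the estimator can use. With observed conditioning variables, Lavergne and Patilea (2013) give a theory that is uniform over both fixed and shrinking bandwidths. We ask how small the bandwidth can be when $V$ is generated.

Let $\epsilon_N$ bound the first-stage error, let $s_N$ be the scale of the first-stage residual, and let $b_N$ be the smallest bandwidth. Under the assumptions of Section 3, the answer is governed by

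$$
\kappa_N=\frac{\sqrt N\,\epsilon_N^2}{s_Nb_N}. \tag{1.2}
$$

The variance of the best bandwidth can be matched, with uniformly valid normal inference, if and only if $\kappa_N\to0$. If $\kappa_N\to\infty$, there are models in which YK's variance formula stays bounded and yet no estimator is uniformly root-$N$ consistent. YK's own estimator has a different threshold. For $s_N=1$ and $\epsilon_N=o(N^{-1/4})$, the results are as follows.

| Smallest bandwidth | DDML inference at $b_N$ | Variance of the best bandwidth |
|---|---|---|
| $b_N\gg N^{1/4}\epsilon_N$ | valid | attainable |
| $\sqrt N\epsilon_N^2\ll b_N\lesssim N^{1/4}\epsilon_N$ | can fail | attainable |
| $\epsilon_N\ll b_N\lesssim\sqrt N\epsilon_N^2$ | can fail | not uniformly attainable by any estimator |

To see where (1.2) comes from, consider an instrument that varies on scale $b$. Its curvature is of order $b^{-2}$ and determines the bias left after orthogonalization. Its slope is of order $b^{-1}$ and enters the standard error through the first-stage correction. The ratio of bias to standard error therefore loses only one power of $b$. The kernel estimator loses two, because the first-stage errors in its two arguments interact even when the population instrument is smooth.

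Hahn and Ridder (2013) derive the first-order effect of generated regressors. Mammen, Rothe and Schienle (2012, 2016), Escanciano, Jacho-Chávez and Lewbel (2014), and Wu et al. (2026) give expansions and sufficient rate conditions for particular smoothers applied to generated covariates. We know of no earlier lower bound, valid for all estimators, on the usable bandwidth in a CMR with a generated conditioning variable.

Treating the first stage as a black box of known accuracy follows Balakrishnan, Kennedy and Wasserman (2023). In that framework, Jin and Syrgkanis (2024), Gu et al. (2026), and Hu and Simchi-Levi (2026) obtain sharp rates with observed conditioning variables. Our lower bound uses the familiar device of random signs on many cells (Birgé and Massart, 1995; Robins et al., 2009), arranged so that (1.1) holds exactly for every choice of signs. Our upper bound applies YK's orthogonal score to series instruments of the kind studied by Newey (1990) and Donald, Imbens and Newey (2003).

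Section 2 gives an example with a standard first stage, and Section 3 states the assumptions. Section 4 finds the threshold for the DDML estimator. Section 5 gives the lower bound and an estimator that attains it. Section 6 concludes, and all proofs are in the appendix.

## 2 Motivating Example

**Design.** Let $U\sim\operatorname{Unif}[0,1]$, let $\xi=\pm1$ with equal probability, and let $\zeta_T,\zeta_Y$ be standard normal, all independent. For $\mu,s\in(0,1]$, set $S=(U,\xi)$ and

$$
T=U+s\zeta_T,\qquad D=(1+\xi)g_0(U),\qquad Y=\mu\xi+\zeta_Y,\qquad g_0(u)=\sin^4(\pi u). \tag{2.1}
$$

Then $V=U$, and (1.1) identifies $\theta=0$. The regressor $\xi$ is not a valid instrument.

**First stage.** Divide $[0,1]$ into $K=\lceil N^{1/5}\rceil$ equal bins. Within each bin and for each value of $\xi$, regress $T$ on $(1,U)$, using YK's cross-fitting scheme. This is the usual tuning rate for a twice differentiable regression. The uniform error is $O_P(N^{-2/5}\sqrt{\log N})$, well below $N^{-1/4}$.

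**One additional bandwidth.** Let $\widehat\theta(b)$ be YK's estimator with the Gaussian kernel, recalled in Section 4. We supply it with the exact population correction at every bandwidth.

**Proposition 1.** *Fix a finite grid $\mathcal B\subset(0,\infty)$. In (2.1), let $s=1$ and let $\mu>0$ be sufficiently small. With $b_N=1/K$, the variable $N^{2/5}\{\widehat\theta(b_N)-\theta\}$ converges in probability to a positive constant. Minimizing the estimated variance over $\mathcal B\cup\{b_N\}$ selects $b_N$ with probability approaching one, and the coverage of the resulting Wald interval tends to zero.*

**Proof of Proposition 1:** See Appendix A.1.

The bias is quadratic in the first-stage noise, like the nonlinearity bias of Cattaneo, Crump and Jansson (2013), and YK's cross-fitting does not remove it. At this first-stage rate, the estimator of Section 5.2 can use any $b_N\gg N^{-3/10}\log^2N$.

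## 3 Econometric framework

### Basic Notation

We write $x_N\ll y_N$ if $x_N/y_N\to0$, and $x_N\lesssim y_N$ if the ratio is bounded. The norms of $L^2[0,1]$ and $L^2(P)$ are $\|\cdot\|$ and $\|\cdot\|_P$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_b(x)=\varphi(x/b)/b$. Positive constants $c$ and $C$ do not depend on $N$ and may change between lines. The symbol $Z_N$ denotes a sequence converging in distribution to $\mathcal N(0,1)$.

### 3.1 Data, instruments, and the variance at a given bandwidth

The data are $N$ independent copies of $W=(Y,D,T,S)$, where $Y$, $D$, and $T$ are scalar. Their law $P=P_N$ may depend on $N$. Write

$$
\rho=Y-\theta D,\qquad R=T-V,\qquad y(S)=\mathbb E[Y\mid S],\qquad g(S)=\mathbb E[D\mid S],
$$

and put $m=y-\theta g$ and $\mu=\|m\|_\infty$. The CMR says that $\mathbb E[m(S)\mid V]=0$.

For a Lipschitz instrument $a$, define the orthogonal score, its variance, and its Jacobian by

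$$
\psi_a=a(V)\rho+a'(V)m(S)R,\qquad \sigma^2(a)=\mathbb E[\psi_a^2],\qquad \Lambda(a)=\mathbb E[a(V)D].
$$

The Gaussian kernel with bandwidth $b$ corresponds to

$$
A_b(v)=\mathbb E[D\varphi_b(v-V)],\qquad \Gamma(b)=\Lambda(A_b),\qquad \Omega(b)=\frac{\sigma^2(A_b)}{\Gamma(b)^2}. \tag{3.1}
$$

Here $\Omega(b)$ is the asymptotic variance in YK's Theorem 1, specialized to (1.1). Normalizing the kernel to integrate to one changes neither their estimator nor its variance.

### 3.2 Assumptions

**Assumption 1 (Rates and the first stage).**

(a) The deterministic sequences $\epsilon_N,b_N,s_N$ satisfy $\sqrt N\epsilon_N\to\infty$, $\ b_N\to0$, and $\epsilon_N\ll b_N\le s_N\le1$.

(b) The researcher has nonrandom functions $\widehat\eta,\widehat y,\widehat g$ that are within $\epsilon_N$ of $\eta,y,g$ in the uniform norm.

Part (b) describes estimates from an independent training sample, conditional on that sample. It places no smoothness restriction on the regressions.

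**Assumption 2 (Distribution of the data).** For fixed constants $C_0\ge100$ and $0<\gamma\le1/4$, and for all large $N$:

(a) Equation (1.1) holds with $|\theta|\le C_0$. The variable $V$ takes values in $[0,1]$ and has a density $f$ with $C_0^{-1}\le f\le C_0$ there.

(b) Almost surely, $\mathbb E[Y^4+D^4+(R/s_N)^4\mid S]\le C_0$ and $\operatorname{Var}\{(\rho,R/s_N)^\top\mid S\}\succeq C_0^{-1}I_2$.

(c) Almost surely, $\mu^2\le C_0\,\mathbb E[m(S)^2\mid V]$.

(d) The functions $p(v)=f(v)\mathbb E[m^2R^2\mid V=v]$ and $r(v)=f(v)\mathbb E[m\rho R\mid V=v]$ vary by at most $o(1)s_N^2\mu^2$ and $o(1)s_N\mu$, respectively, uniformly over subintervals of $[0,1]$ of length $b_N$.

(e) $\Gamma(b)\ge\gamma$ for some $b\ge b_N$.

Part (b) defines the noise scale $s_N$; the leading case is $s_N=1$. Part (c) says that the departure from $\mathbb E[\rho\mid S]=0$ has comparable size at all values of $V$. It allows that size to be small or zero. Part (d) holds for a fixed law with continuous $p$ and $r$, and is used only to obtain an exact constant. Part (e) is a relevance condition.

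Parts (a)–(c) give, by conditioning on $S$,

$$
c\,\|a\|_*\le\sigma(a)\le C\|a\|_*,\qquad \|a\|_*\equiv\|a\|+s_N\mu\|a'\|. \tag{3.2}
$$

The instrument $A_b$ is the convolution of $\varphi_b$ with the bounded function $f(v)\mathbb E[D\mid V=v]$. Hence, using Plancherel's identity for the second bound,

$$
\|A_b^{(k)}\|_\infty\le Cb^{-k}\quad(k=0,1,2),\qquad \|A_b\|^2\le\Gamma(b). \tag{3.3}
$$

### 3.3 The oracle property

Fix sequences satisfying Assumption 1(a). A sequence $(P_N,\widehat\eta,\widehat y,\widehat g)$ is *admissible* if it satisfies Assumptions 1(b) and 2. The benchmark is the variance of the best bandwidth with a nondegenerate Jacobian:

$$
\Omega_N^*=\inf\{\Omega(b):b\ge b_N,\ \Gamma(b)\ge\gamma\}.
$$

**Definition 1 (Oracle property).** *An estimator $\widehat\theta$ with variance estimator $\widehat\Omega$ has the oracle property if, along every admissible sequence,*

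$$
\frac{\sqrt N(\widehat\theta-\theta)}{\widehat\Omega^{1/2}}\overset d\longrightarrow\mathcal N(0,1)
\qquad\text{and}\qquad
\widehat\Omega\le\{1+o_P(1)\}\,\Omega_N^*.
$$

This is a uniform version of the conclusion of YK's Proposition 4 for an expanding set of bandwidths. The estimator may be any function of the data, the three nuisance estimates, and the constants and sequences in the assumptions.

## 4 DDML estimator with a shrinking bandwidth

YK partition the pairs $i<j$ into a fixed number of folds $I_\ell$, each containing of order $N^2$ pairs. The set $\mathcal J_\ell$ of observations appearing in fold $\ell$ has size of order $N$, and every observation belongs to the same number of these sets. The estimates $\widehat\eta_\ell$ and $\widehat\delta_\ell$ do not use the observations in $\mathcal J_\ell$. The target of $\widehat\delta_\ell$ is

$$
\delta_b(S)=m(S)A_b'(V).
$$

With $\widehat V_i=\widehat\eta_\ell(S_i)$, their pair score is proportional to

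$$
\begin{aligned}
h_{\ell,ij}(\vartheta)={}&\tfrac12\{D_j(Y_i-\vartheta D_i)+D_i(Y_j-\vartheta D_j)\}\,\varphi_b(\widehat V_i-\widehat V_j)\\
&+\tfrac12\{\widehat\delta_\ell(S_i)(T_i-\widehat V_i)+\widehat\delta_\ell(S_j)(T_j-\widehat V_j)\}.
\end{aligned}
$$

The estimator $\widehat\theta(b)$ sets the average of these scores over all pairs to zero. Let $-\widehat\Gamma(b)$ be the slope of that average in $\vartheta$. Let $\bar h_{\ell,i}$ be the mean of $h_{\ell,ij}(\widehat\theta(b))$ over $j\in\mathcal J_\ell\setminus\{i\}$. YK's variance estimator $\widehat\Omega(b)$ is the average of $4\bar h_{\ell,i}^2/\widehat\Gamma(b)^2$ over all $\ell$ and $i\in\mathcal J_\ell$. Write

$$
t_N(b)=\sqrt N\{\widehat\theta(b)-\theta\}/\widehat\Omega(b)^{1/2}.
$$

**Theorem 1.** *Suppose Assumption 1(a) holds, and take $\widehat\eta_\ell=\widehat\eta$.*

*(i) Suppose $b_N\gg N^{1/4}\epsilon_N$. Then $t_N(b_N)\overset d\to\mathcal N(0,1)$ along every admissible sequence with $\Gamma(b_N)\ge\gamma$ and $\max_\ell\|\widehat\delta_\ell-\delta_{b_N}\|_\infty\le C\epsilon_N/b_N^2$.*

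*(ii) Fix a finite grid $\mathcal B\subset(0,\infty)$ and use the exact corrections $\widehat\delta_\ell=\delta_b$. There is an admissible sequence with $\Gamma(b_N)\ge\gamma$, whose law depends on $N$ only through $s_N$, such that*

$$
t_N(b_N)=\{1+o_P(1)\}\left\{Z_N+c_N\frac{\sqrt N\epsilon_N^2}{b_N^2}\right\},\qquad c\le c_N\le C.
$$

*Along this sequence, minimizing $\widehat\Omega(b)$ over $\mathcal B\cup\{b_N\}$ selects $b_N$ with probability approaching one.*

**Proof of Theorem 1:** See Appendix A.2.

Thus $b_N\gg N^{1/4}\epsilon_N$ is necessary and sufficient for the DDML statistic at $b_N$ to be standard normal in the limit along all such sequences. Variance-based selection gives no protection when the condition fails.

**Remark 1.** The proof of (i) proceeds fold by fold. It therefore also covers cross-fitted estimates that satisfy the error bounds with probability approaching one.

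**Remark 2.** In their applications, YK differentiate the kernel at $\widehat\eta$ rather than at $\eta$. The population version of that correction is within $C\epsilon_N/b^2$ of $\delta_b$. It reverses the sign of the leading bias of the score and leaves its size unchanged; see Appendix A.6.

## 5 The smallest usable bandwidth

### 5.1 A lower bound for every estimator

**Theorem 2.** *Suppose Assumption 1(a) holds, and fix $\nu\in(0,1]$. For every estimator $\widehat\theta$, there are an admissible sequence and signs $\iota_N\in\{-1,1\}$ such that*

$$
\liminf_N\Gamma(b_N)>\tfrac14,\qquad \limsup_N\Omega(b_N)\le2+4\nu^2,
$$

*and*

$$
\liminf_N\ \Pr\left(\iota_N\sqrt N(\widehat\theta-\theta)\ge\sqrt2+\frac{\nu\kappa_N}{17}\right)\ge\Phi(-1). \tag{5.1}
$$

**Proof of Theorem 2:** See Appendix A.3.

In the construction, $\mathbb E[D\mid V]$ oscillates on scale $b_N$, which is the situation in which a small bandwidth is useful. The first stage moves some observations by $\pm\epsilon_N$ in a pattern that the sample cannot detect. This changes the solution of (1.1) without changing the law of $(Y,D,S)$.

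The excess error in (5.1) is linear in $\nu$, whereas the excess variance is quadratic. The theorem therefore excludes the oracle property even when $\kappa_N$ converges to a small positive constant.

### 5.2 An estimator that attains the bound

Let $\mathcal S_J$ be the continuous functions on $[0,1]$ that are linear between the knots $k/J$. At knots, $a'$ denotes the right derivative, or the left derivative at $1$. Truncate $\widehat\eta$ to $[0,1]$, which does not increase its error. With $\widehat V=\widehat\eta(S)$, define

$$
\widehat\psi_a(\vartheta)=a(\widehat V)(Y-\vartheta D)+a'(\widehat V)\{\widehat y(S)-\vartheta\widehat g(S)\}(T-\widehat V).
$$

**Definition 2 (Spline estimator).** *Let $n=\lceil J\sqrt N\rceil$. Let $\mathbb P_1$, $\mathbb P_2$, and $\mathbb P_3$ denote averages over the first $n$, the next $n$, and the remaining observations.*

1. *Put $\widehat\Lambda(a)=\mathbb P_1[a(\widehat V)D]$. Let $a_0$ maximize $\widehat\Lambda(a)$ over $a\in\mathcal S_J$ with $\|a\|=1$. Compute the pilot $\widetilde\theta=\mathbb P_2[a_0(\widehat V)Y]/\mathbb P_2[a_0(\widehat V)D]$.*
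2. *Let $\widehat a$ minimize $\mathbb P_1[\widehat\psi_a(\widetilde\theta)^2]$ over $a\in\mathcal S_J$, subject to $\widehat\Lambda(a)=1$ and $\|a\|\le3/\sqrt\gamma$. Call the minimum $\widehat\Omega_{\rm SP}$.*
3. *Let $\widehat\theta_{\rm SP}$ solve the linear equation $\mathbb P_3[\widehat\psi_{\widehat a}(\vartheta)]=0$.*

*If any step is undefined, set $(\widehat\theta_{\rm SP},\widehat\Omega_{\rm SP})=(0,1)$.*

Step 2 is a convex problem that replaces the search over bandwidths. Under the conditions below, the first two steps use a vanishing fraction of the sample.

**Theorem 3.** *There is a constant $C_1$, depending only on $C_0$ and $\gamma$, with the following property. If $J=J_N$ satisfies $Jb_N\ge C_1$ and $J\epsilon_N\to0$, then along every admissible sequence:*

*(i)*

$$
\frac{\sqrt N(\widehat\theta_{\rm SP}-\theta)}{\widehat\Omega_{\rm SP}^{1/2}}=Z_N+O_P\!\left(\frac{\sqrt N\epsilon_N^2J}{s_N}\right).
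$$

*(ii) $\widehat\Omega_{\rm SP}\le C\Omega_N^*$ with probability approaching one. If $Jb_N\to\infty$, then $\widehat\Omega_{\rm SP}\le\{1+o_P(1)\}\Omega_N^*$.*

**Proof of Theorem 3:** See Appendix A.4.

The theorem does not require the best bandwidth to be unique. Combining the two bounds gives our main conclusion.

**Corollary 4.** *Suppose Assumption 1(a) holds.*

*(i) An estimator with the oracle property exists if and only if*

$$
b_N\gg\frac{\sqrt N\epsilon_N^2}{s_N}.
$$

*(ii) Over admissible sequences, the minimax rate in probability for $|\widehat\theta-\theta|/\sqrt{\Omega_N^*}$ is*

$$
\frac1{\sqrt N}+\frac{\epsilon_N^2}{s_Nb_N}.
$$

**Proof of Corollary 4:** See Appendix A.5.

When $s_N=1$, the optimal threshold is the square of the DDML threshold. At the rate $\epsilon_N=N^{-0.3}$ used in YK's simulations, the two thresholds are $N^{-0.1}$ and $N^{-0.05}$. When $s_N=b_N$, the two conditions coincide. Thus no estimator improves on the condition in Theorem 1 over a class that permits a nearly noiseless first stage.

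## 6 Conclusion

A first stage that is accurate enough for inference at a fixed bandwidth still limits how finely the generated variable can be used. In the scalar linear model, under Assumptions 1 and 2, the limit is $\sqrt N\epsilon_N^2/s_N$. The debiased kernel estimator stops at $N^{1/4}\epsilon_N$, and variance minimization can select a bandwidth below that point.

The lower bound carries over to any class of models containing ours. It concerns uniform performance with a black-box first stage, so it does not exclude gains from known smoothness of $\eta$. We have not proved matching upper bounds for nonlinear residuals, several conditioning variables, or laws violating Assumption 2(c).

## A Proofs of the main results

We drop the subscript $N$ from $\epsilon_N$ and $s_N$. The proofs use two lemmas.

**Lemma A.1.** *Suppose Assumption 2(a),(b) holds, $s\le1$, and $\sqrt N\epsilon\to\infty$. Let $b$ be a bounded sequence with $\epsilon/b\to0$ and $\Gamma(b)$ bounded away from zero. Suppose that, with probability approaching one, $\|\widehat\eta_\ell-\eta\|_\infty\le\epsilon$ and $\|\widehat\delta_\ell-\delta_b\|_\infty\le d_N$ in every fold, where $d_N\to0$. Holding $\Delta=\widehat\eta_\ell-\eta$ fixed, define*

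$$
H_\ell=\mathbb E[m\Delta^2A_b''(V)]-2\,\mathbb E[m(S_1)\Delta(S_1)g(S_2)\Delta(S_2)\varphi_b''(V_1-V_2)].
$$

*Then $H_\ell=O_P(\epsilon^2/b^2)$, $\ \widehat\Omega(b)/\Omega(b)\overset p\to1$, and*

$$
t_N(b)=\{1+o_P(1)\}\left\{Z_N+\frac{\sqrt N\beta}{\sigma(A_b)}\right\},\qquad
\beta=\frac12\sum_\ell\pi_\ell H_\ell+O_P\!\left(\frac{\epsilon^3}{b^3}+\epsilon d_N\right),
$$

*where $\pi_\ell=|I_\ell|/\binom N2$. Moreover, $\sigma(A_b)\ge c$.*

**Proof of Lemma A.1:** See Appendix A.6.

**Lemma A.2.** *Consider an admissible sequence, and let $J\epsilon\to0$. Put $\dot\psi_a=a(\widehat V)D+a'(\widehat V)\widehat g(S)(T-\widehat V)$, so that $\widehat\psi_a(\vartheta)=\widehat\psi_a(\theta)-(\vartheta-\theta)\dot\psi_a$. Uniformly over $a\in\mathcal S_J$:*

*(i) $\|a'\|\le CJ\|a\|$, $\ \|a'(\widehat V)\|_P\le C\|a'\|$, and $\|a(\widehat V)-a(V)\|_P\le CJ\epsilon\|a\|$.*

*(ii) $\|\widehat\psi_a(\theta)-\psi_a\|_P\le C\sqrt{J\epsilon}\,\|a\|_*$ and $\mathbb E[\widehat\psi_a(\theta)^4]\le CJ\|a\|_*^4$.*

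*(iii) $|\mathbb E\widehat\psi_a(\theta)|\le C(J\epsilon^2/s)\|a\|_*$.*

*(iv) $\widehat\Lambda(a)-\Lambda(a)=o_P(1)\|a\|$, and*

$$
\mathbb P_1[\widehat\psi_a(\theta)^2]=\{1+o_P(1)\}\sigma^2(a),\qquad
\mathbb P_1[\dot\psi_a^2]\le O_P(1)(\|a\|+s\|a'\|)^2.
$$

**Proof of Lemma A.2:** See Appendix A.7.

### A.1 Proof of Proposition 1

**Step 1.** We compare the variances, allowing any $s\in(0,1]$ and any $b_N\to0$. In (2.1), $m=\mu\xi$ and

$$
\sigma^2(a)=(1+\mu^2)\|a\|^2+s^2\mu^2\|a'\|^2.
$$

Extend $g_0$ by zero, which gives a $C^3$ function on $\mathbb R$. Then $A_b=\varphi_b*g_0$, so $A_b''$ is bounded uniformly in $b$. Also $A_{b_N}\to g_0$ and $A_{b_N}'\to g_0'$ uniformly. Hence $\Gamma(b_N)\to\|g_0\|^2=35/128>1/4$ and

$$
\limsup_N\Omega(b_N)\le\frac{(1+\mu^2)\|g_0\|^2+\mu^2\|g_0'\|^2}{\|g_0\|^4}.
$$

For fixed $b$, the function $A_b$ is not proportional to $g_0$, because $A_b(0)>0=g_0(0)$. The Cauchy–Schwarz inequality gives

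$$
\Omega(b)\ge\frac{\|A_b\|^2}{(\int_0^1A_bg_0)^2}>\frac1{\|g_0\|^2}.
$$

The middle expression does not depend on $\mu$ or $s$. For small $\mu$, therefore,

$$
\limsup_N\ \Omega(b_N)\big/\min_{b\in\mathcal B}\Omega(b)<1. \tag{A.1}
$$

**Step 2.** We describe the first-stage error when $s=1$. Fix a fold, and let $N'$ be its training size, so that $N'/N$ converges to a positive constant. Put $L_0(x)=1$ and $L_1(x)=\sqrt3(2x-1)$. For $u$ in bin $k\in\{0,\ldots,K-1\}$,

$$
\Delta(u,\xi)=\sqrt{2K/N'}\sum_{l=0}^1\alpha_{k\xi l}L_l(Ku-k).
$$

Conditional on the training regressors, the vectors $\alpha_{k\xi}$ are independent centered Gaussians. Their covariance matrices are the inverses of the normalized Gram matrices. These converge in probability to $I_2$ uniformly over the $2K$ cells, by Chebyshev's inequality and $K^2/N\to0$. A Gaussian union bound gives $\|\Delta\|_\infty=O_P(\sqrt{K\log K/N})$.

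Lemma A.1 thus applies at every bandwidth in $\mathcal B\cup\{b_N\}$, with $\epsilon=N^{-2/5}\log N$ and $d_N=0$. By (A.1), the rule selects $b_N$ with probability approaching one.

**Step 3.** We evaluate $H_\ell$ at $b=1/K$. Its first term is $O_P(\epsilon^2)$. Its second term is

$$
Q=-\mu\int_0^1\!\!\int_0^1\{\Delta(u,1)-\Delta(u,-1)\}\,g_0(v)\Delta(v,1)\,\varphi_b''(u-v)\,du\,dv.
$$

Only products within the same cell contribute to the conditional mean of $Q$. That mean equals

$$
\{1+o_P(1)\}\frac{2\mu c_*K^3}{N'}\int_0^1g_0,\qquad
c_*=-\sum_{l=0}^1\int_0^1\!\!\int_0^1L_l(x)L_l(x')\varphi''(x-x')\,dx\,dx'.
$$

We have $c_*>0$ because the Fourier transform of $-\varphi''$ is positive away from zero.

The variable $Q$ is a Gaussian quadratic form whose coefficients linking bins $k$ and $k'$ are at most $C(K^2/N)e^{-|k-k'|}$ in absolute value. Its conditional variance is therefore $O_P(K^5/N^2)$, which is negligible relative to its squared mean. Thus $N^{2/5}H_\ell$ converges in probability to a positive constant.

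Both $(\epsilon/b_N)^3$ and $N^{-1/2}$ are $o(N^{-2/5})$. Lemma A.1 now gives the stated limit and $t_N(b_N)\overset p\to\infty$. ∎

### A.2 Proof of Theorem 1

**Proof of (i).** The hypothesis gives $\sqrt N\epsilon^2/b_N^2\to0$. Since $\sqrt N\epsilon\to\infty$, it also gives $d_N=C\epsilon/b_N^2\to0$. In Lemma A.1, $\beta=O_P(\epsilon^2/b_N^2)=o_P(N^{-1/2})$, and the result follows.

**Proof of (ii).** Use (2.1) with $s=s_N$ and with $\mu$ small enough for (A.1). Assumption 2 holds: here $f=1$, $|m|=\mu$, $p$ is constant, $r=0$, and $\Gamma(b_N)\to35/128$. Write $b=b_N$ and take

$$
\widehat\eta(S)=U+\epsilon\xi\sin(U/b),\qquad \widehat y=y,\qquad\widehat g=g.
$$

The first term of $H_\ell$ vanishes because $\Delta^2$ is a function of $U$. Hence

$$
H_\ell=-2\mu\epsilon^2\int_0^1g_0(v)\sin(v/b)\int_0^1\sin(u/b)\varphi_b''(u-v)\,du\,dv.
$$

Extending the inner integral to $\mathbb R$ changes the double integral by at most $\int|x\varphi_b''(x)|\,dx=O(1/b)$. The extended inner integral equals $-b^{-2}e^{-1/2}\sin(v/b)$. Therefore

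$$
H_\ell=\mu e^{-1/2}\frac{\epsilon^2}{b^2}\left\{\int_0^1g_0+o(1)\right\}.
$$

Since $\sigma(A_b)$ is bounded above and away from zero, Lemma A.1 gives the expansion. The selection claim follows from (A.1) and the variance consistency in that lemma. ∎

### A.3 Proof of Theorem 2

Write $b=b_N$, and take $N$ large.

**Step 1.** We define a reference law. Let $k=\lfloor1/(2\pi b)\rfloor$ and $\omega=2\pi k$, so that $\omega b\to1$ and $\omega\epsilon\to0$. Put

$$
w(v)=\tfrac14(1-\cos\omega v)\,\mathbf 1\{1/k\le v\le1-1/k\},\qquad
g_1(v)=\frac{4\{w(v+\epsilon)-2w(v)+w(v-\epsilon)\}}{(\omega\epsilon)^2}.
$$

Then $0\le w\le1/2$, and $w'$ is Lipschitz with constant $\omega^2/4$. Thus $|g_1|\le1$, and $g_1$ vanishes outside $[0,1]$. Uniformly on $[2/k,1-2/k]$,

$$
g_1(v)=\frac{2(1-\cos\omega\epsilon)}{(\omega\epsilon)^2}\cos\omega v=\cos\omega v+o(1). \tag{A.2}
$$

Let $S=(U,\xi,X_1,X_2)$, where $U,X_1,X_2$ are uniform on $[0,1]$ and $\xi$ is a fair sign. Let $\zeta_T$ be a fair sign and $\zeta_Y\sim\mathcal N(0,1)$, all six variables being independent. With $\mu_0=\nu b/s\le\nu$, let $P_0$ be the law of the data when

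$$
T=U+s\zeta_T,\qquad D=(1-\xi)g_1(U),\qquad Y=\mu_0\xi+\zeta_Y.
$$

Under every law below, the researcher receives

$$
\widehat\eta=U,\qquad \widehat y=\mu_0\xi,\qquad \widehat g=(1-\xi)g_1(U).
$$

**Step 2.** We define the alternatives. Obtain $P_-$ from $P_0$ by subtracting $\sqrt{8/N}\,g_1(U)$ from $Y$. Under $P_-$, we have $V=U$ and $\mathbb E[D\mid V]=g_1(V)$. The CMR therefore holds at $\theta_-=-\sqrt{8/N}$.

Next divide the range of $X_2$ into $N^3$ equal cells. For $\lambda\in\{-1,1\}^{N^3}$, let $\chi_\lambda$ equal $\lambda_j$ on the left half of cell $j$ and $-\lambda_j$ on its right half. Define

$$
\eta_\lambda(S)=U+\epsilon\,\chi_\lambda(X_2)\,\mathbf 1\{\xi=1,\ X_1<2w(U)\},\qquad
\frac{dP_\lambda}{dP_0}=1+\zeta_T\,\frac{\eta_\lambda(S)-U}{s}.
$$

This is a probability density because $\epsilon<s$. It leaves the law of $(Y,D,S)$ unchanged and gives $\mathbb E_\lambda[T\mid S]=\eta_\lambda(S)$.

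Fix $\lambda$. Given $U$ and $\xi=1$, the variable $V=\eta_\lambda(S)$ equals $U+\epsilon$ and $U-\epsilon$ with probability $w(U)$ each, and equals $U$ otherwise. Given $\xi=-1$, it equals $U$. Consequently, $V$ has density $1+(\omega\epsilon)^2g_1/4$ on $[0,1]$ given $\xi=1$, and is uniform given $\xi=-1$. Since $D=0$ when $\xi=1$, every bounded measurable $a$ satisfies

$$
\mathbb E_\lambda[Da(V)]=\int_0^1ag_1,\qquad
\mathbb E_\lambda[Ya(V)]=\frac{\mu_0(\omega\epsilon)^2}{8}\int_0^1ag_1.
$$

Thus the CMR holds exactly under every $P_\lambda$, at the common value

$$
\theta_+=\mu_0(\omega\epsilon)^2/8.
$$

**Step 3.** We verify admissibility and bound the variance. All statements in this step are uniform over $P_-$ and the $P_\lambda$.

Assumption 1(b) holds because $|\eta_\lambda-U|\le\epsilon$ and $\sqrt{8/N}\le\epsilon$. The density of $V$ is $1+o(1)$. Given $S$, the variables $\rho$ and $R/s$ are independent, with variances $1$ and $1+o(1)$. The sum of the conditional fourth moments in Assumption 2(b) is below $100$.

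Since $\theta_+/\mu_0\to0$ and $\sqrt N\mu_0\ge\nu\sqrt Nb\to\infty$, we have $|m(S)|=\mu_0\{1+o(1)\}$. Hence $p=s^2\mu_0^2\{1+o(1)\}$ and $r=0$. This proves Assumption 2(a)–(d).

Under every law, $A_b=\varphi_b*g_1$. By (A.2), uniformly on $[\sqrt b,1-\sqrt b]$,

$$
A_b(v)=e^{-1/2}\cos\omega v+o(1),\qquad bA_b'(v)=-e^{-1/2}\sin\omega v+o(1).
$$

Both functions are bounded on the rest of $[0,1]$. Therefore $\Gamma(b)\to e^{-1/2}/2>1/4$, which proves Assumption 2(e). Also

$$
\sigma^2(A_b)=\tfrac12e^{-1}\left(1+\mu_0^2+\frac{s^2\mu_0^2}{b^2}\right)+o(1).
$$

It follows that $\Omega(b)\le2+4\nu^2+o(1)$.

**Step 4.** We compare the sampling distributions. Let $\bar P$ be the average of $P_\lambda^{\otimes N}$ over uniformly distributed $\lambda$. The likelihood ratio of one observation has the form $1+\lambda_jq(W)$, where $j$ is its cell and $q$ does not depend on $\lambda$. If the observations lie in distinct cells, the average of the product of these ratios is one. The probability that two observations share a cell is at most $1/N$ under both $\bar P$ and $P_0^{\otimes N}$. Their total variation distance is therefore at most $1/N$.

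Conditional on all $(S_i,T_i)$, the laws $P_-^{\otimes N}$ and $P_0^{\otimes N}$ differ by a Gaussian mean shift with squared length

$$
\frac8N\sum_{i=1}^Ng_1(U_i)^2\overset p\longrightarrow4.
$$

By the Neyman–Pearson lemma, the two error probabilities of any test of $P_-^{\otimes N}$ against $\bar P$ sum to at least $2\Phi(-1)-o(1)$.

Apply this to the test that compares $\widehat\theta$ with $(\theta_++\theta_-)/2$. Under $P_-$ or some $P_\lambda$, the estimator errs in a specified direction by at least $(\theta_+-\theta_-)/2$ with probability at least $\Phi(-1)-o(1)$. Finally,

$$
\sqrt N\,\frac{\theta_+-\theta_-}{2}=\sqrt2+\frac{\nu\kappa_N(\omega b)^2}{16}\ge\sqrt2+\frac{\nu\kappa_N}{17}.
$$

Choosing such a law for each $N$ gives the required sequence. ∎

### A.4 Proof of Theorem 3

Since $J\epsilon\to0$ and $\sqrt N\epsilon\to\infty$, we have $J=o(\sqrt N)$. Hence $J^2/n\to0$ and $n/N\to0$.

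**Step 1.** We construct a comparison instrument. Choose $b\ge b_N$ with $\Gamma(b)\ge\gamma$ and $\Omega(b)\le(1+1/N)\Omega_N^*$. Put $A=A_b/\Gamma(b)$, so that $\Lambda(A)=1$ and $\sigma^2(A)=\Omega(b)$. By (3.3) and $|\Lambda(a)|\le C\|a\|$,

$$
c\le\|A\|\le\gamma^{-1/2},\qquad \|A'\|_\infty\le C/b_N.
$$

Let $a^*\in\mathcal S_J$ interpolate $A$ at the knots. Its slope on each cell is the cell average of $A'$. Thus

$$
\|a^*-A\|_\infty\le\frac C{Jb_N},\qquad \|(a^*)'\|\le\|A'\|. \tag{A.3}
$$

For $C_1$ large enough, (A.3) and (3.2) give

$$
|\Lambda(a^*)-1|\le\tfrac14,\qquad \|a^*\|\le2/\sqrt\gamma,\qquad \sigma^2(a^*)\le C\Omega_N^*. \tag{A.4}
$$

Now suppose $Jb_N\to\infty$, so that $\Lambda(a^*)\to1$. We have

$$
\sigma^2(a)=\mathbb E[a(V)^2\rho^2]+\int_0^1r\,(a^2)'+\int_0^1p\,(a')^2.
$$

By Assumption 2(d), replacing $p$ and $r$ with their cell averages changes this expression by $o(1)\|a\|_*^2$. After that replacement, compare $a^*$ with $A$ term by term.

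The first terms differ by $o(1)$, by (A.3). The second terms are equal, because the two functions agree at the knots. The third term is no larger for $a^*$, by Jensen's inequality on each cell. Since $\sigma(A)\ge c$,

$$
\sigma^2(a^*)\le\{1+o(1)\}\Omega_N^*. \tag{A.5}
$$

**Step 2.** We bound the pilot error. By (A.4) and Lemma A.2(iv), $\Lambda(a_0)\ge c$ with probability approaching one.

Condition on the first block. Lemma A.2(i) and Chebyshev's inequality give $\mathbb P_2[a_0(\widehat V)D]=\Lambda(a_0)+o_P(1)$. By the CMR, the mean of $\mathbb P_2[a_0(\widehat V)\rho]$ is

$$
\mathbb E[m\{a_0(\widehat V)-a_0(V)\}]=O(\mu J\epsilon).
$$

Its standard deviation is $O(n^{-1/2})=o(1/J)$. Therefore $\widetilde\theta-\theta=o_P(\mu+1/J)$.

Since $\mu\le C$, Lemma A.2(i) gives $(\mu+1/J)(\|a\|+s\|a'\|)\le C\|a\|_*$. Lemma A.2(iv) and (3.2) now yield

$$
\mathbb P_1[\widehat\psi_a(\widetilde\theta)^2]=\{1+o_P(1)\}\sigma^2(a)\quad\text{uniformly over }a\in\mathcal S_J. \tag{A.6}
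$$

**Step 3.** We prove (ii). With probability approaching one, $\widehat\Lambda(a^*)\ge2/3$. On that event, $a^*/\widehat\Lambda(a^*)$ is feasible in Definition 2. The minimizing property and (A.6) give

$$
\widehat\Omega_{\rm SP}\le\{1+o_P(1)\}\frac{\sigma^2(a^*)}{\Lambda(a^*)^2}.
$$

The two claims follow from (A.4) and (A.5).

**Step 4.** We prove (i). Condition on the first two blocks, which fixes $\widehat a$. We have

$$
\widehat\theta_{\rm SP}-\theta=\frac{\mathbb P_3[\widehat\psi_{\widehat a}(\theta)]}{\mathbb P_3[\dot\psi_{\widehat a}]}.
$$

Because $\|\widehat a\|\le3/\sqrt\gamma$, Lemma A.2(i) shows that the denominator has mean $\Lambda(\widehat a)+O(J\epsilon)$ and standard deviation $O(J/\sqrt N)$. By Lemma A.2(iv), $\Lambda(\widehat a)=1+o_P(1)$. The denominator is thus $1+o_P(1)$.

By Lemma A.2(ii), the variance of $\widehat\psi_{\widehat a}(\theta)$ is $\{1+o(1)\}\sigma^2(\widehat a)$, and its Lyapunov ratio is $O(J/N)$. Both bounds are uniform in $\widehat a$. The centered numerator, multiplied by $\sqrt N/\sigma(\widehat a)$, is therefore asymptotically standard normal.

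By Lemma A.2(iii), the mean of the numerator is at most $C(J\epsilon^2/s)\sigma(\widehat a)$ in absolute value. Finally, (A.6) gives $\widehat\Omega_{\rm SP}/\sigma^2(\widehat a)\overset p\to1$. ∎

### A.5 Proof of Corollary 4

**Proof of (i).** Suppose $\kappa_N\to0$, and take $J=\lceil\kappa_N^{-1/2}/b_N\rceil$. Then $Jb_N\to\infty$ and $\sqrt N\epsilon^2J/s=\kappa_NJb_N\to0$. The latter implies $J\epsilon\to0$. Theorem 3 gives the oracle property.

Conversely, suppose $\kappa_N\ge\kappa>0$ along a subsequence. Choose $\nu\in(0,1]$ with $\sqrt2\nu<\kappa/17$. Since $\sqrt{2+4\nu^2}\le\sqrt2(1+\nu^2)$,

$$
x\equiv\frac{\sqrt2+\nu\kappa/17}{\sqrt{2+4\nu^2}}>1.
$$

Along the sequence in Theorem 2, $\Omega_N^*\le\Omega(b_N)\le2+4\nu^2+o(1)$. The oracle property would bound the probability in (5.1) by $\Phi(-x)+o(1)$ along the subsequence. This contradicts (5.1).

**Proof of (ii).** Theorem 3 with $J=\lceil C_1/b_N\rceil$ gives

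$$
|\widehat\theta_{\rm SP}-\theta|/\sqrt{\Omega_N^*}=O_P\{(1+\kappa_N)/\sqrt N\}
$$

along every admissible sequence. Theorem 2 with $\nu=1$ gives the matching lower bound. ∎

### A.6 Proof of Lemma A.1

For each fold, condition on its training data and work on the event that its error bounds hold. Write $\widehat K_{ij}=\varphi_b(\widehat V_i-\widehat V_j)$, $\ \psi_i=\psi_{A_b}(W_i)$, and $\sigma=\sigma(A_b)$. Assumption 2(a),(b) and (3.3) give

$$
c\le c\|A_b\|\le\sigma\le C/b.
$$

Also $Nb^2\to\infty$. For $|u|\le2\epsilon\le2b$ and $0\le k\le3$,

$$
|\varphi_b^{(k)}(x+u)|\le Cb^{-k}\varphi_{2b}(x). \tag{A.7}
$$

Since $f$ is bounded, $\mathbb E[\varphi_{2b}(v-V)]\le C$ and $\mathbb E[\varphi_{2b}(v-V)^2]\le C/b$ uniformly in $v$.

**Step 1.** We compute the mean of the score. Define

$$
F(t)=\mathbb E\big[m(S_1)g(S_2)\,\varphi_b\big(V_1-V_2+t\{\Delta(S_1)-\Delta(S_2)\}\big)\big].
$$

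By (A.7), $|F^{(k)}(t)|\le C(\epsilon/b)^k$ for $t\in[0,1]$ and $k\le3$. Since $\mathbb E[m\mid V]=0$,

$$
F(0)=0,\qquad F'(0)=\mathbb E[\delta_b\Delta],\qquad F''(0)=H_\ell.
$$

Therefore

$$
\beta_\ell\equiv\mathbb E[h_{\ell,12}(\theta)]=F(1)-\mathbb E[\widehat\delta_\ell\Delta]=\tfrac12H_\ell+O(\epsilon^3/b^3+\epsilon d_N).
$$

The correction in Remark 2 is

$$
\mathbb E[\{m(S_1)g(S_2)+g(S_1)m(S_2)\}\varphi_b'(\widehat V_1-\widehat V_2)\mid S_1].
$$

By (A.7), it is within $C\epsilon/b^2$ of $\delta_b(S_1)$. It gives the score the mean $F(1)-F'(1)=-H_\ell/2+O(\epsilon^3/b^3)$.

**Step 2.** We control the fluctuation. By (A.7) and the CMR, uniformly in $W_i$,

$$
\mathbb E[D_j\widehat K_{ij}\mid W_i]=A_b(V_i)+O(\epsilon/b),\qquad
\mathbb E[\rho_j\widehat K_{ij}\mid W_i]=O(\epsilon/b).
$$

Since $|\delta_b|\le C/b$, it follows that

$$
\big\|2\mathbb E[h_{\ell,ij}(\theta)\mid W_i]-\psi_i\big\|_P\le C(\epsilon/b+d_N)=o(1). \tag{A.8}
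$$

The symmetric function $h_{\ell,ij}(\theta)-(\psi_i+\psi_j)/2$ has mean $\beta_\ell$ and second moment $O(1/b)$. Its first projection has variance $o(1)$, by (A.8). Each pair shares an index with $O(N)$ other pairs. The variance of its average over $I_\ell$ is therefore $o(1/N)+O(1/(N^2b))=o(1/N)$. Pooling the folds gives

$$
\binom N2^{-1}\sum_\ell\sum_{(i,j)\in I_\ell}h_{\ell,ij}(\theta)=\frac1N\sum_{i=1}^N\psi_i+\beta+o_P(N^{-1/2}),\qquad\beta=\sum_\ell\pi_\ell\beta_\ell. \tag{A.9}
$$

Assumption 2(b) and (3.3) give $\mathbb E[\psi_i^4\mid S_i]\le Cb^{-2}\mathbb E[\psi_i^2\mid S_i]$. Thus $\mathbb E[\psi_i^4]/(N\sigma^4)\le C/(Nb^2)\to0$. Lyapunov's theorem and Chebyshev's inequality imply

$$
\frac1{\sigma\sqrt N}\sum_i\psi_i\overset d\longrightarrow\mathcal N(0,1),\qquad
\frac1{N\sigma^2}\sum_i\psi_i^2\overset p\longrightarrow1. \tag{A.10}
$$

The same variance calculation for $D_iD_j\widehat K_{ij}$ gives $\widehat\Gamma(b)=\Gamma(b)+o_P(1)$. The error $\widehat\theta(b)-\theta$ equals (A.9) divided by $\widehat\Gamma(b)$. In particular, it is $o_P(1)$.

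**Step 3.** We prove variance consistency. Decompose $2\bar h_{\ell,i}-\psi_i$ into three terms.

The first is twice the average over $j$ of $h_{\ell,ij}(\theta)-\mathbb E[h_{\ell,ij}(\theta)\mid W_i]$. Its second moment is $O(1/(Nb^2))$. The second is the difference in (A.8). The third is $-2\{\widehat\theta(b)-\theta\}$ times the average over $j$ of $D_iD_j\widehat K_{ij}$, and that average has a bounded second moment.

The mean of $(2\bar h_{\ell,i}-\psi_i)^2$ over $\ell$ and $i$ is therefore $o_P(1)$. With (A.10) and $\sigma\ge c$, this gives $\widehat\Omega(b)/\Omega(b)\overset p\to1$. The expansion of $t_N(b)$ follows from (A.9) and (A.10). ∎

### A.7 Proof of Lemma A.2

Let $\bar a(v)$ and $\bar a_1(v)$ be the maxima of $|a|$ and $|a'|$ over the cell containing $v$ and its neighbors. Because $a$ is linear on each cell,

$$
\|\bar a\|\le C\|a\|,\quad \|\bar a_1\|\le C\|a'\|,\quad \|a'\|\le CJ\|a\|,\quad
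\|a\|_\infty^2\le CJ\|a\|^2,\quad \|a'\|_\infty^2\le J\|a'\|^2. \tag{A.11}
$$

Let $\mathcal E$ be the event that $V$ is within $\epsilon$ of a knot. Outside $\mathcal E$, the points $V$ and $\widehat V$ lie in the same cell. Since $\bar a_1$ is constant on cells and $f$ is bounded,

$$
\mathbb E[\bar a_1(V)^k\mathbf 1_{\mathcal E}]\le CJ\epsilon\|a'\|^k,\qquad k=1,2. \tag{A.12}
$$

Put $\widehat m=\widehat y-\theta\widehat g$ and $\widehat R=T-\widehat V$. Then $|\widehat m-m|\le C\epsilon$ and $\mathbb E[\widehat R^4\mid S]\le Cs^4$.

**Proof of (i).** For large $N$, we have $\epsilon<1/J$. Hence $|a'(\widehat V)|\le\bar a_1(V)$ and $|a(\widehat V)-a(V)|\le\epsilon\bar a_1(V)$. Apply (A.11).

**Proof of (ii).** Write

$$
\widehat\psi_a(\theta)-\psi_a=\{a(\widehat V)-a(V)\}\rho+a'(\widehat V)(\widehat m-m)\widehat R+a'(\widehat V)m(V-\widehat V)+\{a'(\widehat V)-a'(V)\}mR.
$$

By (i), each of the first three terms has norm at most $CJ\epsilon\|a\|$. By (A.12), the last has norm at most $C\sqrt{J\epsilon}\,s\mu\|a'\|$.

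For the fourth moment, (A.11) gives

$$
\mathbb E[\widehat\psi_a(\theta)^4]\le CJ\{\|a\|+s(\mu+\epsilon)\|a'\|\}^4.
$$

The claim follows because $\epsilon\|a'\|\le C\|a\|$.

**Proof of (iii).** Subtracting $\mathbb E[m\,a(V)]=0$ gives

$$
\mathbb E\widehat\psi_a(\theta)=\mathbb E\big[m\{a(\widehat V)+a'(\widehat V)(V-\widehat V)-a(V)\}\big]+\mathbb E\big[a'(\widehat V)(\widehat m-m)(V-\widehat V)\big].
$$

The expression in braces vanishes outside $\mathcal E$ and is at most $2\epsilon\bar a_1(V)$ in absolute value. By (A.12) and (i),

$$
|\mathbb E\widehat\psi_a(\theta)|\le CJ\epsilon^2(\mu\|a'\|+\|a\|)\le C\frac{J\epsilon^2}{s}\|a\|_*.
$$

**Proof of (iv).** Expand $a$ in an orthonormal basis of $\mathcal S_J$, which has $J+1$ elements. Each coordinate of $\widehat\Lambda$ has variance $O(1/n)$. Together with (i), this gives

$$
\sup_{a\ne0}\frac{|\widehat\Lambda(a)-\Lambda(a)|}{\|a\|}=O_P(J\epsilon+\sqrt{J/n})=o_P(1).
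$$

For cell $k\in\{0,\ldots,J-1\}$, let $a_k'$ be the slope of $a$ and define

$$
x_k(a)=J^{-1/2}\left(a\big(\tfrac kJ\big),\ a\big(\tfrac{k+1}J\big),\ s(\mu+\epsilon)a_k'\right)^\top,
$$

$$
\Xi_k=J^{1/2}\,\mathbf 1\{\widehat V\in\text{cell }k\}\left((k+1-J\widehat V)\rho,\ (J\widehat V-k)\rho,\ \frac{\widehat m\widehat R}{s(\mu+\epsilon)}\right)^\top.
$$

Then $\widehat\psi_a(\theta)^2=\sum_k\{x_k(a)^\top\Xi_k\}^2$, with $\sum_k|x_k(a)|^2\le C\|a\|_*^2$. Each cell contains $\widehat V$ with probability at most $C/J$, so $\mathbb E|\Xi_k|^4\le CJ$. In the Frobenius norm,

$$
\mathbb E\max_k\big|\mathbb P_1[\Xi_k\Xi_k^\top]-\mathbb E[\Xi_k\Xi_k^\top]\big|^2\le\frac{CJ^2}{n}\longrightarrow0.
$$

Hence $\mathbb P_1[\widehat\psi_a(\theta)^2]-\mathbb E[\widehat\psi_a(\theta)^2]=o_P(1)\|a\|_*^2$ uniformly. Part (ii) and (3.2) give the second claim.

For the last claim, repeat the argument with $(D,\widehat g,s)$ in place of $(\rho,\widehat m,s(\mu+\epsilon))$, and use $\mathbb E[\dot\psi_a^2]\le C(\|a\|+s\|a'\|)^2$. ∎
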